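# Constructing the Minimal BPE Tokenization DFA in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a proper byte pair encoding (BPE) dictionary with $m$ rules, and a deterministic finite automaton (DFA) over $\Sigma$ with $n$ states and degree of locality $\ell\le n$. Berglund, Martens and van der Merwe showed that the tokenizations of its language are accepted by a token DFA with at most $n+\ell m$ states. Their time bound is cubic in $m$, and their automaton need not be minimal. We construct the *minimal* token DFA, for *every* dictionary. Once the input DFA is minimized and the dictionary is preprocessed in near-linear time, the construction takes time $O(n|\Sigma|+\ell m)$ with randomization, and a polylogarithmic factor more without. Each transition of the result can be looked up in logarithmic time. We also determine the exact worst-case state complexities for all $n$, $\ell$ and $m$: they are $n+\ell m$ for the DFA and $n+\ell(2^m-1)$ for a subsequential tokenizer.

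## 1 Introduction

Language models read and write tokens, most often those produced by byte pair encoding. A BPE tokenizer starts from single symbols and joins neighbours as directed by a ranked list of rules. Many token sequences spell the same text, but the tokenizer returns only one of them.

For example, with the rules $[ab\wr a,\ a\wr b]$ the string $abab$ becomes $aba\wr b$, and the sequence $ab\wr ab$ is never produced. To validate a token stream, search it for a pattern, or confine a model to a regular format, one wants an automaton accepting just the correct tokenizations of a regular language.

Berglund, Martens and van der Merwe [3] build such an automaton by applying one rule at a time to a string DFA. Suppose that this DFA has $n$ states, that no symbol leads into more than $\ell$ of them, and that there are $m$ rules. They obtain at most $n+\ell m$ states in time $O(n|\Gamma|m^2)$, where $\Gamma$ is the token alphabet. Their dictionary must be *proper*, meaning that rules only use tokens built by earlier rules. The dictionary above, which is their example, is not proper, and neither are some deployed ones [9, 13].

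Cognetta and Okazaki [5] give a construction by transducer composition. Vieira et al. [13] show, without assuming properness, that correctness can be tested on adjacent tokens, which also yields a DFA. Compact encodings of token DFAs are studied in [2]. The minimal automaton can be obtained by applying Hopcroft's algorithm [8] to a transition table, but that table has $\Theta((n+\ell m)|\Gamma|)$ entries in the worst case. We know of no earlier construction of the minimal automaton that is subquadratic in $m$.

Our main result, Theorem 3, constructs the minimal token DFA for an arbitrary dictionary in time $O(n|\Sigma|+\ell m)$ after preprocessing. Over a fixed alphabet, this replaces the bound $O(nm^3)$ of [3] by $O(nm)$, with a weaker hypothesis and a stronger conclusion. Transitions are provided through an index, from which the full minimal table can be written in constant time per entry.

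The reason is that, although the token DFA has cycles, the languages of its states can be defined from those of the string DFA without circularity. Equivalent states can thus be recognized in a fixed order, much as in Revuz's algorithm for acyclic automata [12]. Sections 3 and 4 give the construction and prove it correct, and Section 5 bounds its cost. In Section 6 the same structure settles the state complexity of subsequential tokenizers, which [3] left as future work.

## 2 Notation and Basic Definitions

We largely follow the notation of [3]. Let $\Sigma$ be a base alphabet of $\sigma$ symbols. A *tokenization* is a sequence $x_1\wr\cdots\wr x_t$ of nonempty strings, called *tokens*.

**Definition 1.** A *dictionary* $D$ is a list of $m$ distinct rules $u\wr v$ with $u,v\in\Sigma^+$. The *rank* of a rule is its position, counted from 1. The *derivation* of a string $w$ starts from its sequence of symbols. While some rule is applicable, it takes the applicable rule $u\wr v$ of least rank and *merges* its leftmost occurrence into $uv$. The result is $\mathbb T^D(w)$, or simply $\mathbb T(w)$. We write $\|D\|$ for $\sigma$ plus the total length of the rules.

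This is the SentencePiece semantics of [4]. The next fact appears in several forms in the literature [4, 11, 13].

**Lemma 1.** *Suppose that, at some moment in the derivation of $w_1w_2w_3$, no merge has crossed either end of $w_2$. Then the merges made inside $w_2$ so far form an initial part of the derivation of $w_2$. They form all of it if the derivation of $w_1w_2w_3$ has ended.*

*Proof.* A merge that is best in the whole string, by rank and then position, is best inside $w_2$. At the end no merge is applicable inside $w_2$. ∎

Let $\Gamma$ be the set of strings $x$ for which $\mathbb T(x)$ is a single token. By Lemma 1, every token occurring in a derivation belongs to $\Gamma$ and is assembled by the merges of its own derivation. Also, if $\mathbb T(xw)$ begins with $x$, then $\mathbb T(xw)=x\wr\mathbb T(w)$.

Each $x\in\Gamma\setminus\Sigma$ therefore has a unique last merge $u\wr v$. We call $u$ and $v$ its *operands*, and call $x$ an *extension* of $u$. There are $k\le m$ such tokens.

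*Remark 1.* Algorithm 1 of [3] makes one pass per rule instead. Our results cover that procedure too. Lemma 1 holds for it, so a rule $u\wr v$ is ever used only if it is the last merge made on $uv$. Delete all other rules. Every remaining operand is then a symbol or is produced only by an earlier rule. Ranks therefore never decrease in a derivation, and the two procedures agree.

Throughout, $A=(Q,\Sigma,q_0,\delta,F)$ is a DFA with $n$ states and a possibly partial transition function. We assume that it accepts some nonempty string. Write $qw$ for the state reached from $q$ on $w$, and $L_q$ for the language accepted from $q$. We take $L_{qw}=\varnothing$ if $qw$ is undefined. Put
$$E_\alpha=\{q\alpha\mid q\in Q\},\qquad \ell=\max_{\alpha\in\Sigma}|E_\alpha|,\qquad N=n\sigma+\ell m .$$
Thus $\ell$ is the degree of locality $\mathit{dloc}(A,1)$ of [3]. A DFA is *minimal* if its states are reachable and accept distinct nonempty languages. Minimizing $A$ takes time $O(n\sigma\log n)$ [8] and increases neither $n$ nor $\ell$.

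**Definition 2.** A *token DFA* is a DFA over $\Gamma$. It is in *indexed form* if its states, initial state and final states are listed, and a data structure returns any transition in time $O(\log|\Gamma|)$ and all transitions of a given state in time $O(|\Gamma|)$.

Running times refer to a word RAM with logarithmic word length, with symbols and tokens numbered.

## 3 Construction Procedure

The procedure has two parts. The first depends only on $D$, and builds a forest that classifies strings by their first token. The second uses this forest to compare states.

The forest is grown one token at a time. For improper dictionaries the order of the rules is unsuitable, so we define another.

**Definition 3.** In the derivation of $x\in\Gamma$, let $e(x)$ be the largest rank used, $f(x)$ the number of merges of that rank, $g(x)$ the number of merges after the last of those, and $r(x)$ the rank of the last merge. All four are 0 for a symbol. The *key* of $x$ is $(e(x),f(x),g(x),r(x))$, and keys are compared lexicographically. If the last merge of $x$ is $u\wr v$, put
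$$
\lambda(x)=\begin{cases}\max(r(x),e(u))&\text{if }e(u)>e(v),\\ r(x)&\text{otherwise,}\end{cases}
\qquad
\rho(x)=\begin{cases}r(x)&\text{if }e(u)>e(v),\\ \max(r(x),e(v))&\text{otherwise.}\end{cases}
$$

A node of the forest is a pair $(x,j)$ of a *token* and an *index*.

**Algorithm 1** (Building the forest)

1. List $\Gamma\setminus\Sigma$ as $x_1,\dots,x_k$ by nondecreasing key. Let $u_i\wr v_i$ be the last merge of $x_i$.
2. Create a root $(\alpha,0)$ for each $\alpha\in\Sigma$.
3. For $i=1,\dots,k$:
   - Let $S_i=(u_i,p_i)$ be the current leaf with token $u_i$.
   - Take the largest $j$ with $u_j=v_i$ and $\rho(x_j)<\lambda(x_i)$, and let $Z_i$ be the node $(v_i,j)$. If there is no such $j$, let $Z_i$ be the oldest node with token $v_i$.
   - Give $S_i$ the children $(x_i,j')$ and $(u_i,i)$, where $j'$ is the index of $Z_i$.

We identify the node $(x,j)$ with the language $xC_j$, where
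$$C_0=\Sigma^*,\qquad C_i=C_{p_i}\setminus Z_i .$$
The final leaf with token $x$ is written $[x]$, and its index $c(x)$. Section 4 shows that the algorithm is well defined, that $[x]$ is the set of strings with first token $x$, and that $Z_i\subseteq C_{p_i}$. Let $Y_i$ be the highest ancestor of $Z_i$, possibly $Z_i$ itself, that is contained in $C_{p_i}$.

Let $Q_0=Q$. For $i>0$ let $Q_i=E_\alpha$, where $\alpha$ is the last symbol of $u_i$. By induction, if $(x,j)$ is a node and $j>0$, then $u_j$ is a suffix of $x$. Hence $qx\in Q_j$ whenever $qx$ is defined, and $Q_i\subseteq Q_{p_i}$.

**Definition 4.** The token DFA $B$ has the states $(q,i)$ with $0\le i\le k$ and $q\in Q_i$. Its initial state is $(q_0,0)$, and $(q,i)$ is final if $q\in F$. It has a transition from $(q,i)$ on $x$ to $(qx,c(x))$ whenever $[x]\subseteq C_i$ and $qx$ is defined.

We minimize $B$ without listing its transitions. Put $K(q,i)=L_q\cap C_i$. For every node $Z=(x,j)$,
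$$L_q\cap Z=x\,K(qx,j). \tag{1}$$
Each state receives a *name* $\nu(q,i)$. Among states with the same index, equal names are meant to indicate equal languages $K$, and the name 0 the empty language.

Languages are compared through random fingerprints, in the manner of Zobrist [14]. Draw independent uniform $\omega$-bit words $R(\varepsilon)$ and $R(Z,a)$, for nodes $Z$ and nonzero names $a$. For $Z=(x,j)$ let
$$h(q,Z)=R(Z,\nu(qx,j)),$$
or $h(q,Z)=0$ if $qx$ is undefined or the name is 0. Let $h(q,\varepsilon)$ be $R(\varepsilon)$ if $q\in F$, and 0 otherwise. With $\oplus$ denoting bitwise exclusive or, define
$$G(q,Z)=0\ \text{ for a root},\qquad G(q,Z)=G(q,\mathrm{parent}(Z))\oplus h(q,\mathrm{sibling}(Z))\ \text{ otherwise.}$$

**Algorithm 2** (Building the minimal token DFA from a minimal $A$)

1. Give the states $(q,0)$ distinct nonzero names. Set $H(q,0)=h(q,\varepsilon)\oplus\bigoplus_{Z\text{ a root}}h(q,Z)$.
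2. For $i=1,\dots,k$:
   - For each $q\in Q_i$, set $H(q,i)=H(q,p_i)\oplus h(q,Y_i)\oplus G(q,Y_i)\oplus G(q,Z_i)$.
   - Number the distinct nonzero values $H(q,i)$ from 1, in order of first occurrence. Let $\nu(q,i)$ be this number, or 0 if $H(q,i)=0$.
   - Tabulate $h$ and $G$ for the two children of $S_i$.
3. Working upwards, compute the sum $W(q,Z)=\bigoplus h(q,[x])$ over the leaves $[x]$ in the subtree of each node $Z$.
4. Set $H'(q,0)=h(q,\varepsilon)\oplus\bigoplus_{Z\text{ a root}}W(q,Z)$. For $i=1,\dots,k$ and $q\in Q_i$, set $H'(q,i)=H'(q,p_i)\oplus W(q,Z_i)$.
5. Keep the reachable states of $B$ with $H'\ne0$, and identify those with equal $H'$.

Step 2 compares states with the same index. Step 4 uses the resulting names to compare all states.

*Example 1.* For $D=[ab\wr a,\ a\wr b]$ over $\{a,b\}$ we have $x_1=ab$ and $x_2=aba$. Since $\rho(ab)=\lambda(aba)=2$, the nodes $Z_1$ and $Z_2$ are the roots $b\Sigma^*$ and $a\Sigma^*$. Thus $C_1=\Sigma^*\setminus b\Sigma^*$ and $C_2=\Sigma^*\setminus a\Sigma^*$, and the leaves are $(a,1)$, $(ab,2)$, $(aba,0)$ and $(b,0)$.

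Let $A$ accept the strings without $bb$, being in $q_1$ after a $b$ and in $q_0$ otherwise. Then $B$ has the states $(q_0,0)$, $(q_1,0)$, $(q_0,1)$ and $(q_1,2)$. Both $K(q_1,0)$ and $K(q_0,1)$ consist of the strings of $\mathcal L(A)$ not starting with $b$. Step 5 identifies these two states, leaving three.

## 4 Proof of Correctness

We first determine which of two overlapping tokens gets formed. Say that a left and a right sequence of merges *compete* in a derivation if:

- each is performed in its own order;
- every left merge begins to the left of every right merge; and
- the next merge of each is applicable as long as neither sequence is finished.

**Observation 1.** Let $e$ and $e'$ be the largest ranks in competing left and right sequences, taken as 0 for an empty sequence. If $e\le e'$, the left sequence finishes before any right merge of rank $e'$, since its next merge is always preferred to such a merge. Likewise, if $e>e'$, the right sequence finishes before any left merge of rank $e$.

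**Lemma 2.** *Let $x,y\in\Gamma$ have last merges $u\wr v$ and $v\wr v'$. In the derivation of $uvv'$, the first merge crossing an end of $v$ is $v\wr v'$ if $\rho(y)<\lambda(x)$, and $u\wr v$ otherwise.*

*Proof.* Some merge crosses an end of $v$, since otherwise Lemma 1 would show that $uv$ is merged into $x$. By Lemma 1, applied to $uv$ or $vv'$, the first such merge is $u\wr v$ or $v\wr v'$. In particular $v$ is completed before it.

Consider the moment when $v$ is completed, which is the start if $v$ is a symbol. Until then the derivations of $u$ and $v$ compete. By Observation 1, $u$ is already complete if $e(u)\le e(v)$, and otherwise its merges of rank $e(u)$ are outstanding. So the largest rank among the outstanding merges of $x$ is $\lambda(x)$. Similarly, $v'$ is complete if $e(v)>e(v')$, and otherwise its merges of rank $e(v')$ are outstanding. So the largest rank among the outstanding merges of $y$ is $\rho(y)$.

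From this moment the outstanding merges of $x$ and of $y$ compete. By Observation 1, those of $y$ finish first exactly when $\rho(y)<\lambda(x)$. ∎

Let $P_x$ be the set of strings whose derivation has $x$ as its first token at some moment. Then $P_\alpha=\alpha\Sigma^*$ for $\alpha\in\Sigma$. A first token $u$ either stays or is merged into exactly one extension of $u$. Hence $P_u$ is the disjoint union of the sets $P_y$ for the extensions $y$ of $u$, and the set of strings whose final first token is $u$.

**Lemma 3.** *If $x$ has last merge $u\wr v$, then*
$$P_x=u\Big(P_v\setminus\bigcup\{P_y\mid y\text{ an extension of }v,\ \rho(y)<\lambda(x)\}\Big).$$

*Proof.* Let $uw\in P_x$. Just before $x$ is formed, the first two tokens are $u$ and $v$, so $w\in P_v$ by Lemma 1. Suppose that $w\in P_y$ for an extension $y=vv'$. At this moment the derivation of $w$ has yet to form $y$, so the right end of $y$ has not been crossed. By Lemma 1, the first merge crossing an end of $v$ in the derivation of $uvv'$ is $u\wr v$. Lemma 2 gives $\rho(y)\ge\lambda(x)$.

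Conversely, let $w\in P_v$ and $uw\notin P_x$. Consider the first merge in the derivation of $uw$ that crosses an end of the prefix $v$ of $w$. It exists as in Lemma 2. If it crossed the left end, it would form $x$ by Lemma 1. So it crosses the right end, and belongs to the derivation of $w$. Since $w\in P_v$, it forms an extension $y=vv'$, and $w\in P_y$. Lemma 1 applied to $uvv'$, followed by Lemma 2, gives $\rho(y)<\lambda(x)$. ∎

The keys ensure that this recursion is not circular.

**Lemma 4.** *Let $z$ be an operand of $x$. Put $\mu=\rho(x)$ if it is taken as the left operand, and $\mu=\lambda(x)$ if it is taken as the right one. Then $z$ has a smaller key than $x$, and so does every extension $y$ of $z$ with $\rho(y)<\mu$.*

*Proof.* Let $z'$ be the other operand. Definition 3 gives $e(x)=\max(e(z),\mu)$ and $e(y)=\max(e(z),\rho(y))$. Both claims follow if $\mu>e(z)$.

Assume $\mu\le e(z)$. Then $e(x)=e(z)$ and $f(x)\ge f(z)$. If $f(x)=f(z)$, both $e(z')$ and $r(x)$ are less than $e(z)$. In that case $\mu=r(x)$, and by Observation 1 the operand $z'$ is complete before any merge of rank $e(z)$. Thus
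$$f(x)>f(z)\qquad\text{or}\qquad x\text{ has key }(e(z),f(z),g(z)+1,\mu). \tag{2}$$
This proves the first claim.

For $y=zv'$ we have $\rho(y)<e(z)$. By Definition 3 this forces $e(v')<e(z)$ and $r(y)<e(z)$, so $f(y)=f(z)$. The argument just given shows that $y$ has key $(e(z),f(z),g(z)+1,\rho(y))$. This is smaller than the key of $x$ in both cases of (2). ∎

**Lemma 5.** *Algorithm 1 is well defined, and $Z_i\subseteq C_{p_i}$ for every $i$. The children of $S_i$ are the sets $u_iZ_i$ and $S_i\setminus u_iZ_i$, which partition $S_i$. The leaf $[x]$ is the set of strings $w$ for which $\mathbb T(w)$ begins with $x$.*

*Proof.* We maintain the following invariant. The nodes with a given token $z$ form a path down to a leaf. The oldest is $P_z$, and the one added at a step $j$ with $u_j=z$ is
$$P_z\setminus\bigcup\{P_{x_t}\mid t\le j,\ u_t=z\}.$$
This holds for the roots.

Consider step $i$. By Lemma 4, nodes with tokens $u_i$ and $v_i$ exist. The same lemma shows that the extensions of $v_i$ are listed by nondecreasing $\rho$, and that those with $\rho<\lambda(x_i)$ precede $x_i$. Hence $Z_i$ already exists, and the invariant and Lemma 3 give $P_{x_i}=u_iZ_i$.

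If $Z_i=v_iC_{j'}$, the first child is $x_iC_{j'}=u_iZ_i=P_{x_i}$. The sets $P_y$ for distinct extensions of $u_i$ are disjoint subsets of $P_{u_i}$, so $u_iZ_i\subseteq S_i=u_iC_{p_i}$. Thus $Z_i\subseteq C_{p_i}$, and the second child is $u_iC_i=S_i\setminus P_{x_i}$. The invariant is preserved.

At the end, $[x]$ is $P_x$ without the sets $P_y$ for all extensions $y$ of $x$, as claimed. ∎

In particular all nodes are nonempty, since $x\in[x]$, and each $C_i$ consists of $\varepsilon$ and a union of leaves.

**Theorem 1.** *For every dictionary, $B$ accepts $\mathbb T(K(q,i))$ from the state $(q,i)$. In particular $\mathcal L(B)=\mathbb T^D(\mathcal L(A))$, and $B$ has at most $n+\ell m$ states.*

*Proof.* We use induction on the length of a tokenization. The empty one is accepted from $(q,i)$ exactly when $q\in F$, that is, when $\varepsilon\in K(q,i)$.

The strings of $K(q,i)$ with first token $x$ form the set $K(q,i)\cap[x]$. This set is empty unless $(q,i)$ has a transition on $x$, in which case it is $xK(qx,c(x))$ by (1). Its tokenizations are then $x\wr\mathbb T(K(qx,c(x)))$, and the induction hypothesis applies. Finally, $\sum_i|Q_i|\le n+\ell k$. ∎

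Since $\mathbb T$ is injective, two states are equivalent exactly when their languages $K$ are equal. To compare these, let $M_i$ be the set of maximal nodes contained in $C_i$.

**Lemma 6.** *The nodes of $M_i$ partition $C_i\setminus\{\varepsilon\}$, and $M_0$ is the set of roots. For $i>0$, the set $M_i$ arises from $M_{p_i}$ by replacing $Y_i$ with the siblings of the nodes on the path from $Y_i$ (excluded) to $Z_i$ (included).*

*Proof.* The claims for $i=0$ are immediate. For $i>0$ we have $Y_i\in M_{p_i}$ by definition, and the stated siblings partition $Y_i\setminus Z_i$. Each is maximal in $C_i$, because its parent contains the nonempty set $Z_i$. The other nodes of $M_{p_i}$ lie in $C_i$ and remain maximal. Together these nodes cover $C_i\setminus\{\varepsilon\}$, so no other node is maximal. ∎

**Theorem 2.** *If $A$ is minimal, Algorithm 2 produces the minimal token DFA for $\mathbb T^D(\mathcal L(A))$ with probability at least $1-3N^22^{-\omega}$.*

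*Proof.* The node $Z_i$, its ancestors and their siblings are created before step $i$ of Algorithm 1, so their indices are below $i$. Step 2 thus only uses names that have already been assigned.

Consider an ideal execution, in which step 2 numbers the true languages $K(q,i)$ instead of the values $H(q,i)$, giving the name 0 to the empty language. The names in step 1 are correct because $A$ is minimal. By (1), for a fixed node $Z=(x,j)$, the name $\nu(qx,j)$ determines and is determined by $L_q\cap Z$. Here the name is read as 0 if $qx$ is undefined.

For a set $M$ of nodes, let the *description* $\Delta(q,M)$ consist of the pairs $(Z,\nu(qx,j))$ with $Z=(x,j)\in M$ and nonzero name, together with $\varepsilon$ if $q\in F$. Its fingerprint is the $\oplus$-sum of the words $R$ of its elements.

By Lemma 6, $H(q,i)$ is the fingerprint of $\Delta(q,M_i)$. For fixed $i$, two of these descriptions are equal exactly when the languages $K(q,i)$ are equal.

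Let $\Lambda_i$ be the set of leaves contained in $C_i$. Since $Z_i\subseteq C_{p_i}$, the value $H'(q,i)$ is the fingerprint of $\Delta(q,\Lambda_i)$. This description records whether $\varepsilon\in K(q,i)$, and it names precisely the nonempty sets $K(q,i)\cap[x]$. So two of these descriptions are equal exactly when the languages are, whatever the indices. In both cases the description is empty exactly when the language is.

The ideal descriptions do not depend on the random words. Counting the empty one, there are at most $2N+1$ of them, and two different ones share a fingerprint with probability $2^{-\omega}$. With the stated probability no two do. The actual execution then assigns the ideal names, by induction on $i$. Step 5 therefore removes exactly the useless states and identifies exactly the equivalent ones. ∎

## 5 Complexity Bounds

Number the leaves from left to right, one tree after another, so that every node becomes an interval. A similar depth-first numbering of tokens is used by Jiang and Gong [9]. The *segments* of $C_i$ are the maximal intervals of leaves contained in $C_i$. As $Z_i\subseteq C_{p_i}$, passing from $p_i$ to $i$ replaces one segment by at most two.

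**Lemma 7.** *In time $O(\|D\|\log\|D\|)$ one can compute the forest, all $p_i$, $Z_i$ and $Y_i$, and a balanced search tree of the segments of each $C_i$.*

*Proof.* Give integer identifiers to the operands and results of the rules. For each rule $u\wr v$, compute the derivation of $uv$ with a priority queue, in time $O(|uv|\log\|D\|)$. This yields $\Gamma$, the last merges and the keys. Sort the keys and run Algorithm 1, finding $Z_i$ by binary search among the extensions of $v_i$.

The search tree of $C_i$ is obtained from that of $C_{p_i}$ by path copying, in time $O(\log|\Gamma|)$. The node $Y_i$ is the highest ancestor of $Z_i$ inside the replaced segment. It is found within the same time using pointers to ancestors at distances $1,2,4,\dots$ ∎

Step 5 of Algorithm 2 must search $B$ without inspecting its transitions one by one. We use the following lemma, whose block decomposition is familiar from range minimum queries [1].

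**Lemma 8.** *Let a directed graph on $O(N)$ consecutively numbered vertices be given by $O(N)$ pairs $(I,J)$ of intervals, each standing for all arcs from $I$ to $J$. The vertices reachable from a given vertex can be found in time $O(N)$.*

*Proof.* When a vertex is reached, we list the pairs not yet listed whose interval $I$ contains it. When a pair is listed, we list the unreached vertices of $J$. The second task consists of deletions and successor queries in a range of integers, which take constant amortized time by the interval union-find structure of Gabow and Tarjan [7].

For the first task, use bucket sorting to spread the vertices and the endpoints of the intervals $I$ over $O(N)$ positions, with one item per position and containment preserved. Cut the positions into blocks of length $\lceil\frac12\log_2N\rceil$.

A block contains no more whole intervals $I$ than it has positions. Keep a bit mask of those not yet listed, and for each position a mask of those containing it. The latter masks are computed in one sweep. A conjunction of two masks, followed by table lookups, lists the required intervals in constant time each.

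Call an interval *standard* if it is a prefix or suffix of a block, or a run of $2^t$ whole blocks. There are $O(N)$ standard intervals. Each is a single position or a union of two shorter standard intervals, and each remaining $I$ is a union of at most four. Draw an arc from each part to its union. This auxiliary graph has size $O(N)$, and a position reaches exactly the intervals in it that contain the position. A single search of this graph, resumed from each newly reached position, lists the remaining pairs. ∎

**Lemma 9.** *After the preprocessing of Lemma 7, the reachable states of $B$ can be found in time $O(N)$.*

*Proof.* First tabulate the sets $E_\alpha$ and the position of each state in them, in time $O(n\sigma)$. If the token $x$ starts with $\alpha$, then $qx$ depends only on $q\alpha$, so a table with at most $\ell$ entries stores all values $qx$. The identity $qx_i=(qu_i)v_i$ fills these tables in time $O(N)$.

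Form a graph on the states of $B$ and two kinds of auxiliary vertices. Arcs with undefined targets are omitted.

- For a token $x=\alpha w$ and $q'\in E_\alpha$, the vertex $\mathrm{leaf}(q',x)$ has an arc to $(q'w,c(x))$.
- For $q\in Q$ and $\alpha\in\Sigma$, the vertex $\mathrm{tree}(q,\alpha)$ has arcs to all $\mathrm{leaf}(q\alpha,x)$ with $x$ starting with $\alpha$.
- For each segment of $C_i$, the state $(q,i)$ has an arc to $\mathrm{tree}(q,\alpha)$ if the whole tree of $\alpha$ lies in the segment. It also has an arc to $\mathrm{leaf}(q\alpha,x)$ for each other leaf $[x]$ of the segment, where $\alpha$ is the first symbol of $x$.

This graph has $O(N)$ vertices, and the same states are reachable in it as in $B$.

Number the vertices $\mathrm{leaf}(q',x)$ consecutively in leaf order for each $\alpha$ and $q'$, and the vertices $\mathrm{tree}(q,\alpha)$ consecutively in root order for each $q$. Every auxiliary vertex then points to one interval. For fixed $q$, a segment corresponds to at most three intervals, since it covers at most two trees only in part.

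For fixed $q$, the indices $i$ with $q\in Q_i$ form a tree in which $p_i$ is the parent of $i$. Number the states $(q,i)$ consecutively in preorder. Traverse this tree depth first, maintaining the current set of segments. Entering or leaving an index inserts and deletes a constant number of segments, which are known from the preprocessing. Between an insertion of a segment and its next deletion, the states whose sets contain that segment form an interval.

All arcs leaving states are thus described by $O(\sum_i|Q_i|)=O(N)$ pairs of intervals, found in the same time. Now apply Lemma 8. ∎

We can now prove the main result.

**Theorem 3.** *Every dictionary $D$ can be preprocessed deterministically in time $O(\|D\|\log\|D\|)$ so that the following holds. Given any minimal string DFA $A$, the minimal token DFA for $\mathbb T^D(\mathcal L(A))$ can be constructed in indexed form*

1. *in worst-case time $O(N)=O(n\sigma+\ell m)$, with error probability at most $N^{-d}$ for any fixed $d$; and*
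2. *deterministically in time $O(N\log^2N\log^*N)$.*

*It has $s\le n+\ell m$ states, and its full transition table can be written in additional time $O(s|\Gamma|)$.*

*Proof.* For (1), take $\omega=\lceil(d+2)\log_2N\rceil+2$ in Theorem 2. A fingerprint then occupies a constant number of machine words.

If $Z=(x,j)$ lies in the tree of $\alpha$, then $h(q,Z)$, $G(q,Z)$ and $W(q,Z)$ depend only on $q\alpha$. Each of the $\sigma+2k$ nodes therefore needs $O(\ell)$ table entries, each computed in constant time. It also needs at most $\ell$ random words, indexed by names if $j>0$, and by positions in $E_\beta$ if $j=0$ and $x$ ends in $\beta$. The sums over the roots cost $O(n\sigma)$, and every other value of $H$ and $H'$ costs constant time.

Any $t$ fingerprints can be grouped by equality in time $O(t)$. Refine the groups by each of the constantly many digits in base $N$, reusing one array of $N$ buckets and visiting only those that are nonempty. With Lemma 9, Algorithm 2 takes time $O(N)$.

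Keep a representative $(q,i)$ for each resulting state. Its transition on $x$ is found by testing $[x]\subseteq C_i$ in the search tree and looking up the class of $(qx,c(x))$. Scanning the segments gives the whole row in time $O(|\Gamma|)$.

For (2) we use the deterministic structure of Mehlhorn, Sundar and Uhrig [10]. It maintains sequences under creation of singletons and nondestructive splitting and concatenation, and gives them signatures that are equal exactly for equal sequences. Its $t$-th operation, on sequences of length at most $z$, takes time $O(\log z\,(\log t\log^*t+\log z))$.

Replace each $\oplus$-sum by the sequence of the corresponding names, including zeros, in left-to-right order of the nodes.

- $H(q,i)$ becomes a flag for $q\in F$, followed by the names at $M_i$.
- $G(q,Z)$ becomes two sequences, for the siblings to the left and to the right of the path. Those of $Y_i$ are a prefix and a suffix, respectively, of those of $Z_i$. By Lemma 6, step 2 substitutes the two remainders for the entry of $Y_i$.
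- $W(q,Z)$ is obtained by concatenation. The update in step 4 overwrites the interval $Z_i$ with zeros.

Each update is a constant number of splits and concatenations. The positions depend only on $D$, and are found by carrying out the same updates on sequences of nodes held in persistent balanced trees. To recognize empty languages, we carry along one dummy state whose flag and names are all 0. There are $O(N)$ operations on sequences of length at most $|\Gamma|+1\le N+1$, and signatures can be grouped by sorting. All comparisons are exact, so this is the ideal execution from the proof of Theorem 2. ∎

Equivalence testing of dictionaries is an application named in [3], and is known to take polynomial time for all dictionaries [11]. We obtain a linear bound, also when the dictionaries need only agree on a given regular language.

**Corollary 1.** *Let $A$ be minimal, and let $D$ and $D'$ have $m$ rules in total. After near-linear preprocessing of the dictionaries, one can decide whether $\mathbb T^D$ and $\mathbb T^{D'}$ agree on $\mathcal L(A)$ in time $O(N)$, with error probability at most $N^{-d}$ for any fixed $d$.*

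*Proof.* Match the tokens of $\Gamma$ and $\Gamma'$ during preprocessing, and run Algorithm 2 for both dictionaries. Let $\mathrm{next}(q,i)$ be the set of tokens leading from $(q,i)$ to a state of $B$ with nonempty language, and define $\mathrm{next}'$ likewise for $B'$.

Draw one random word per token, shared by both dictionaries. Repeat steps 3 and 4 with this word in place of $h(q,[x])$ whenever $L_q\cap[x]\ne\varnothing$, and without the terms for $\varepsilon$. This fingerprints all the sets $\mathrm{next}$ and $\mathrm{next}'$.

Check that $\mathrm{next}(q_0,0)=\mathrm{next}'(q_0,0)$. For each vertex $\mathrm{leaf}(q',x)$ reached in Lemma 9 whose successor $(q,c(x))$ has nonempty language, check that $x\in\Gamma'$ and $\mathrm{next}(q,c(x))=\mathrm{next}'(q,c'(x))$.

If $\mathcal L(B)=\mathcal L(B')$, all checks succeed, since both sides are the tokens that can follow one and the same prefix. Conversely, if all these equalities hold, induction along a tokenization accepted by $B$ shows that $B'$ accepts it too. It is then the tokenization of its string under both dictionaries. A union bound over the $O(N)$ comparisons bounds the error. ∎

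The example attaining the state bound in [3] has $n=\ell=1$. Its dictionary also shows that minimization cannot lower the bound for any values of the parameters.

**Theorem 4.** *For all $n\ge\ell\ge1$ and $m\ge0$, there are $A$ and a proper $D$ with these parameters whose minimal token DFA has exactly $n+\ell m$ states. For $\ell=n$, two symbols suffice.*

*Proof.* Let $A$ have states $0,\dots,n-1$, with 0 initial and the only final state. The symbol $b_q$ leads from $q$ to $q+1\bmod n$, and the symbol $a$ loops on each $q<\ell$. If $\ell=n$, all $b_q$ may be the same symbol. Counting the symbols other than $a$ modulo $n$ shows that the languages $L_q$ are pairwise disjoint.

Let $D=[a\wr a,\ aa\wr aa,\ \dots,\ a^{2^{m-1}}\wr a^{2^{m-1}}]$. A maximal run of $a$'s is tokenized as copies of $a^{2^m}$, followed by the binary expansion of the remainder in decreasing order.

Put $\tau_q=b_0\wr\cdots\wr b_{q-1}$. Consider the $n$ prefixes $\tau_q$, and the $\ell m$ prefixes $\tau_q\wr a^{2^j}$ with $q<\ell$ and $0\le j<m$. Each has an accepted continuation, and those with different $q$ have none in common. For $q<\ell$, a continuation of $\tau_q$ can start with any number of $a$'s. For $\tau_q\wr a^{2^j}$ the largest possible number is $2^j-1$. All $n+\ell m$ prefixes are therefore inequivalent. ∎

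The time in Theorem 3(1) is thus proportional to the size of the input table plus the worst-case number of output states.

## 6 The Size of a Transducer

A *subsequential transducer* is a DFA over $\Sigma$ that outputs a sequence of tokens on each transition, and another when it stops in a final state. This is the usual definition, without the restriction in [3] to one token per transition.

Such a transducer for $\mathbb T^D$ exists for proper dictionaries [3], and Nidhögg [11] has shown that it exists for all dictionaries. For proper ones, composing one small transducer per rule, as in [5], leads to an exponential upper bound. Dalirrooyfard and Ye [6] prove that online BPE needs $\Omega(m)$ bits of memory, so exponential growth is unavoidable. The forest gives the exact value, without assuming properness.

Call $w$ *open at stage $i$* if $w\Sigma^*$ is not contained in a single leaf of the forest after step $i$ of Algorithm 1. Let $O_i$ be the set of these strings.

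**Lemma 10.** $|O_i|\le2^i$.

*Proof.* We have $O_0=\{\varepsilon\}$. Let $w\in O_i\setminus O_{i-1}$. Then $w\Sigma^*$ is contained in $S_i$ and meets both of its children. In particular $w=u_iw'$ for some $w'$, and by Lemma 5 the set $w'\Sigma^*$ meets both $Z_i$ and its complement. The node $Z_i$ is a union of leaves of stage $i-1$, so $w'\in O_{i-1}$. Hence $O_i\subseteq O_{i-1}\cup u_iO_{i-1}$. ∎

**Theorem 5.** *For every dictionary $D$, the restriction of $\mathbb T^D$ to $\mathcal L(A)$ is computed by a subsequential transducer with at most $n+\ell(2^m-1)$ states. For all $n\ge\ell\ge1$ and $m\ge0$, some $A$ and proper $D$ require this many.*

*Proof.* The transducer stores the state $q$ of $A$ and a buffer $w\in O_k$, which holds the suffix of the input not yet emitted. On reading a symbol, it updates $q$ and appends the symbol to $w$. While $w\notin O_k$, there is a token $x$ with $w\Sigma^*\subseteq[x]$. This token is the next one whatever input follows, so the transducer emits it and removes it from the front of $w$. The state is final if $q\in F$, with final output $\mathbb T(w)$.

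There are at most $n$ states with an empty buffer. If the buffer ends in $\alpha$, then $q\in E_\alpha$. Lemma 10 gives the upper bound.

For the lower bound, take $A$ and $D$ from Theorem 4. Consider the inputs $w=b_0\cdots b_{q-1}a^j$, with $0\le j<2^m$ if $q<\ell$ and $j=0$ otherwise. The state reached on $w$ determines $q$, because the languages $L_q$ are disjoint and nonempty.

Let $q<\ell$ and $z=b_q\cdots b_{n-1}$. In $\mathbb T(wa^{2^m-j}z)$ the token after $\tau_q$ is $a^{2^m}$, while $\mathbb T(wz)$ does not contain that token. The output on $w$ is therefore a prefix of $\tau_q$. So the output produced from this state on $z$, including the final output, contains exactly $j$ symbols $a$. The state thus determines $j$ as well, and all $n+\ell(2^m-1)$ inputs reach different states. ∎

## 7 Conclusions and Future Work

For any BPE dictionary, the classification of strings by their first token can be built in at most $m$ splits, each referring only to a class that already exists. This allows the minimal token DFA of a regular language to be constructed in linear time after preprocessing. It also gives a test for the agreement of two dictionaries on a regular language, and the exact state complexity of subsequential tokenization.

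The linear bound is randomized, and we do not know whether the polylogarithmic overhead of the deterministic version can be removed. It would also be useful to have a running time governed by the actual number of states of the minimal automaton, when this is far below $n+\ell m$. Finally, the lower bound for transducers uses tokens of exponential length, and the exact growth rate for tokens of bounded length remains to be determined.
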